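\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Partly Known Local Quasi-Linear Models:\\ Turning Points and the Price of Unknown Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the cost of not knowing the coefficients in the local quasi-linear regression model $g'(x)=a(x)g(x)+b(x)$ of Ge and Braun. Let $a$ and $b$ be unknown polynomials of degrees at most $p\ge1$ and $q$, let $g$ be bounded, and let $|a|\le\Lambda$, where $\Lambda$ grows faster than every power of $\log n$ and may be infinite. With $n$ observations and Gaussian errors of variance $\sigma^2$, the minimax mean squared error is asymptotic to $2\lceil p/2\rceil\sigma^2n^{-1}\log\min(n,\sqrt\Lambda)$. To first order, therefore, the forcing term costs nothing, and neither does raising the degree of $a$ from an odd number to the next even one. The formula persists for growing degrees. Nonlinear least squares attains the optimal rate, but its maximum risk is asymptotically between two and four times the minimax risk. For constant $a$, fixed $q$ and equally spaced data, the minimax risk is asymptotic to $2\sigma^2n^{-1}\log\log\min(n,\Lambda)$. The dependence on parity comes from a regularity theorem: however stiff the equation, a bounded solution can have sharp interior features at no more than $\lceil p/2\rceil$ locations.
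\end{abstract}

\section{Introduction}

Laboratory studies of combustion often come with a rate law whose form is supplied by physics and whose constants are not. The firebrand experiment of \citet{albini} is an example. When \citet{gbLQL} fitted a differential equation-constrained smoother to those data, they first had to estimate two constants for each species of wood. Local linear regression then predicted better in six of the eight experimental groups, which they attribute to error in the estimated constants. This raises the question of how much accuracy any method must give up when an equation is only partly known.

The local quasi-linear (LQL) model of \citet{gbLQL} assumes that the regression function satisfies $g'(x)=a(x)g(x)+b(x)$. It contains the exponential growth model of \citet{gbExp}, and \citet{gbNL} treat a nonlinear version. The bias and variance theory of the LQL estimator takes $a$ and $b$ as given. The model is also formulated for \emph{partly known} coefficients, illustrated by $a(x)=\theta_1x+\theta_2$ and $b(x)=\phi_1x+\phi_2$. We study this case for polynomials of arbitrary degrees $p$ and $q$. How accurately can the curve be estimated, and which of the unknown coefficients are the expensive ones?

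Earlier work does not settle this. Generalized profiling and two-step methods \citep{ramsay,brunel,gugushvili,dingwu} estimate the parameters of a fixed, identifiable equation. At such an equation one expects the classical cost of $\sigma^2/n$ per parameter, but this is not uniform over the model. \citet{zhu} give uniform covering bounds for classes of solutions. Their bound on the logarithm of the covering number of a parametric class grows linearly in the Lipschitz constant, here $\max|a|$, so it gives little for stiff equations. \citet{ostrovskii}, answering questions of Nemirovski, finds the minimax risk up to logarithmic factors for unknown recurrences with constant coefficients. For equally spaced data and fixed $q$, this covers $p=0$ with a bound of order $(\log n)^2/n$. It does not cover variable $a$, for which we know of no earlier matching upper and lower bounds that allow arbitrary stiffness.

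We obtain both the rate and the leading constant. With no restriction on the size of $a$, the minimax risk is asymptotic to
\[
\frac{2\sigma^2\log\log n}{n}\quad(p=0),
\qquad\qquad
\Big\lceil\frac p2\Big\rceil\frac{2\sigma^2\log n}{n}\quad(p\ge1).
\]
The multiplier $\lceil p/2\rceil$ is neither the number $p+q+3$ of parameters nor the number $p$ of zeros of $a$. It counts the places where a bounded solution can have an interior layer. We also find the risk under a bound on the stiffness, and we show that least squares misses the optimal constant.

Section~\ref{sec:method} sets out the model and describes the role of turning points. The two estimators that we analyse are defined in Section~\ref{sec:est}, and the results are stated in Section~\ref{sec:theory}. Sections~\ref{sec:disc} and~\ref{sec:concl} contain a discussion and conclusions. All proofs are in Appendix~\ref{app}.

\section{Methodology}\label{sec:method}

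\subsection{Partly Known Local Quasi-Linear Model}

Let $n\ge2$ and $0\le x_1<\dots<x_n\le1$. We observe
\begin{equation}\label{model}
y_i=g(x_i)+\sigma\varepsilon_i,\qquad g'(x)=a(x)g(x)+b(x),
\end{equation}
where the $\varepsilon_i$ are independent standard normal variables and $\sigma>0$ is known. Write $\|\cdot\|_\infty$ for the supremum norm on $[0,1]$ and $\|\cdot\|$ for the Euclidean norm. For integers $p,q\ge0$, $0<M<\infty$ and $1\le\Lambda\le\infty$, let $\G$ be the class of real functions with $\|g\|_\infty\le M$ that solve the equation in~\eqref{model} for some real polynomials satisfying
\[
\deg a\le p,\qquad \deg b\le q,\qquad \|a\|_\infty\le\Lambda .
\]
The initial value is unknown, no bound is imposed on $b$, and $(a,b)$ need not be identifiable. The maximum risk of an estimator and the minimax risk are
\[
R(\hat g)=\sup_{g\in\G}\E\,\frac1n\sum_{i=1}^n\{\hat g(x_i)-g(x_i)\}^2,
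\qquad R^*=\inf_{\hat g}R(\hat g).
\]
Throughout the paper,
\[
m=\lceil p/2\rceil,\qquad s=p+q+2,\qquad \nu=\min(n,\sqrt\Lambda),\qquad
\Delta=\min_i(x_{i+1}-x_i).
\]
The letters $c$ and $C$ denote positive absolute constants that may change from line to line, and $C_\delta$ depends only on $\delta$.

\subsection{Turning Points}

The zeros of $a$ are the turning points of the equation. If $a(x)=-\lambda(x-z)$ with $\lambda$ large and positive, the solution $\exp\{-\lambda(x-z)^2/2\}$ is a narrow peak at $z$. A pair of complex zeros near the real axis can also produce a peak, through the quasi-steady state $-b/a$. At a simple zero where $a$ increases, on the other hand, perturbations grow in both directions away from the zero, and boundedness will force the solution to be smooth.

Accordingly, we call a point of $[0,1]$ \emph{active} if it is the real part of a nonreal zero of $a$, or a real zero at which $a'\le0$. Let $Z(a)$ be the set of active points, with $Z(a)=\emptyset$ when $a\equiv0$.

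The distinction between the two orientations of a simple turning point is classical in singular perturbation theory \citep{berger}. Bounded solutions passing through such a point are studied, by continuation along complex paths, in the theory of overstability \citep{benoit,fruchard}. We use that technique to get an estimate that is uniform over all polynomials of given degree, including those whose zeros coalesce.

\section{The Estimators}\label{sec:est}

Write $\theta_g=(g(x_1),\dots,g(x_n))$, and let $\Theta$ be the closure of $\{\theta_g:g\in\G\}$. This set is compact. Risk functions are lower semicontinuous by Fatou's lemma, so passing to the closure does not change any maximum risk.

\subsection{Nonlinear Least Squares}

The least squares estimator $\hat g_{\mathrm{LS}}$ has as fitted values any measurable choice of a point of $\Theta$ nearest to $y=(y_1,\dots,y_n)$. It fits the coefficients and the initial value jointly.

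\subsection{Least Favourable Bayes Estimation}

For a Gaussian mean restricted to a compact set, under squared error loss, the minimax risk equals the largest Bayes risk, and the posterior mean under a least favourable prior is minimax \citep{wald}. Applied to $\Theta$, this gives an estimator with maximum risk $R^*$. We evaluate that risk by bounding the Bayes risks of all priors.

\section{Theoretical Properties}\label{sec:theory}

Every $g\in\G$ is an entire function. Our first result shows that, away from the active points and the endpoints, it satisfies bounds that do not depend on the size of $a$ or $b$.

\begin{theorem}[Uniform Regularity]\label{thm:reg}
Let $g\in\G$ have coefficients $a,b$ as in the definition of $\G$. Then $|Z(a)|\le m$. For $x\in[0,1]$ put
\[
d(x)=\dist\big(x,Z(a)\cup\{0,1\}\big),\qquad
\rho(x)=\max\big\{d(x),\ \min(x,1-x,\Lambda^{-1/2})\big\}.
\]
There are absolute constants $c_0>0$ and $C_0\ge1$ such that
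\[
|g(z)|\le C_0^{q+1}M\qquad\text{for all complex $z$ with }|z-x|\le c_0\rho(x)/s^2 .
\]
\end{theorem}

The next result holds for every design and every sample size. Put
\[
L=\log\{3n(1+M/\sigma)/\Delta\},\qquad D=s\log(sL).
\]

\begin{theorem}[Finite-Sample Risk Bounds]\label{thm:upper}
For all $p,q\ge0$ and $0<\delta\le1/2$,
\[
\frac{nR^*}{\sigma^2}\le\frac{2m\log\nu}{1-\delta}+CD\log\frac1\delta,
\qquad
\frac{nR(\hat g_{\mathrm{LS}})}{\sigma^2}\le(8+4\delta)\,m\log\nu+C_\delta D .
\]
\end{theorem}

The amplitude $M$ and the spacing $\Delta$ enter only through a double logarithm. For the matching lower bound we let $n\to\infty$, allow $p$, $q$ and $\Lambda$ to depend on $n$, and assume the following.
\begin{itemize}
\item[(I)] $M$ and $\sigma$ are fixed.
\item[(II)] The largest gap in the sequence $0,x_1,\dots,x_n,1$ is $n^{-1+o(1)}$, and $\log(1/\Delta)=O(\log n)$.
\item[(III)] $p\ge1$ and $s\log(s\log n)=o(p\log\nu)$.
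\end{itemize}
Assumption (II) holds for equally spaced points. It holds almost surely for an independent sample from a density bounded away from zero and infinity, the risk then being conditional on the design. For fixed $p\ge1$ and $q$, assumption (III) says that $\Lambda$ eventually exceeds every power of $\log n$. If $\Lambda$ is at least a positive power of $n$, it allows any $1\le p=n^{o(1)}$ with $q=O(p)$.

\begin{theorem}[Asymptotic Minimax Risk]\label{thm:main}
Under assumptions \textnormal{(I)--(III)},
\[
R^*=\{1+o(1)\}\,\frac{2\lceil p/2\rceil\,\sigma^2\log\min(n,\sqrt\Lambda)}{n},
\]
and
\[
2\le\liminf_{n\to\infty}\frac{R(\hat g_{\mathrm{LS}})}{R^*}
\le\limsup_{n\to\infty}\frac{R(\hat g_{\mathrm{LS}})}{R^*}\le4 .
\]
\end{theorem}

\begin{remark}
Take $\Lambda=n^\gamma$ with $\gamma>0$.

\medskip\noindent\textbf{Example ($p=1$, odd).} For the partly known model $g'=(\theta_1x+\theta_2)g+\phi_1x+\phi_2$ of \citet{gbLQL},
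\[
R^*\sim\min(\gamma,2)\,\sigma^2\,\frac{\log n}{n}.
\]

\medskip\noindent\textbf{Example ($p=2$, even).} Adding an unknown quadratic term to $a$, and any fixed number of unknown terms to $b$, leaves this expression unchanged. Adding a cubic term to $a$ doubles it.
\end{remark}

When $a$ is constant there are no active points. The remaining difficulty is the unknown width of a boundary layer.

\begin{theorem}[Constant Coefficient]\label{thm:const}
Let $p=0$, let $q$, $M$ and $\sigma$ be fixed, and let $x_i=(i-1)/(n-1)$. If $\min(n,\Lambda)\to\infty$, then
\[
R^*=\{1+o(1)\}\,\frac{2\sigma^2\log\log\min(n,\Lambda)}{n}.
\]
\end{theorem}

The minimax lower bounds in Theorems~\ref{thm:main} and~\ref{thm:const} use only equations with $b=0$. Both formulas for $R^*$ therefore remain valid when $b$ is known to vanish. In particular, Theorem~\ref{thm:const} gives the minimax risk of the exponential model $g'=\lambda g$ with unknown $\lambda$.

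\section{Discussion}\label{sec:disc}

If $a$ is known and $b$ is not, then $g$ lies in a known linear space of dimension $q+2$, and projection has risk at most $(q+2)\sigma^2/n$. The logarithms above are thus due to ignorance of $a$. They are the cost of a search. Each of $m$ peaks can sit at roughly $\nu$ distinguishable locations, because an interior peak has width at least of order $\Lambda^{-1/2}$ and the design resolves only $n$ positions. Each search costs $2\sigma^2\log\nu$ in total squared error, as for a sparse normal mean \citep{donoho}. The main work in the upper bound is to show that, once these $m$ locations are given, everything else about the solution costs only $O(\sigma^2D)$. For fixed degrees, under (I) and (II), this is $O(\sigma^2\log\log n)$.

The results have several limitations. They concern worst-case error at the design points under Gaussian noise, and they give no numerical guidance for groups as small as those of the firebrand experiment. The forcing term of the firebrand equation is exponential, so that equation is not itself in our class. We do not give an algorithm for the minimax estimator. Finally, the asymptotic ratio of the least squares risk to the minimax risk is located in $[2,4]$ but is not determined.

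\section{Conclusions}\label{sec:concl}

In the LQL model with unknown polynomial coefficients, the curve can be estimated at a nearly parametric rate with no assumption on stiffness or identifiability. To first order, the price is $2\sigma^2n^{-1}\log\nu$ for each turning point that can be active, and there are $\lceil p/2\rceil$ of these. An unknown constant rate costs an iterated logarithm, and an unknown forcing term of fixed degree affects only lower-order terms.

\appendix
\section{Proofs of Theorems~\ref{thm:reg}--\ref{thm:const}}\label{app}

Dividing $g$, $b$ and $M$ by $\sigma$, we assume that $\sigma=1$. We use Markov's inequality $\max_I|P'|\le2(\deg P)^2|I|^{-1}\max_I|P|$ for a polynomial $P$ on an interval $I$. If $\deg P\le s$ and $P$ has no zero in the disc $|z-x|<4sr$, then factoring $P$ gives
\begin{equation}\label{flat}
|P(z)/P(x)-1|\le e^{1/4}-1<1/2\qquad(|z-x|\le r).
\end{equation}
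For Gaussian concentration, Dudley's entropy bound and the Sudakov--Fernique inequality, see \citet[Chapters 2 and 5]{wainwright}.

\subsection{Proof of Theorem~\ref{thm:reg}}

Let $\Omega$ be the closed square in the complex plane with vertices $\pm1$ and $\pm i$.

\begin{lemma}\label{lem:square}
Let $g'=ag+b$ with real polynomials $a,b$, where $\deg b\le q$, and let $|g|\le M$ on $[-1,1]$. Suppose that one of the following holds throughout $\Omega$:
\begin{itemize}
\item[(a)] $|a(z)-\lambda|\le|\lambda|/2+1$ for some real $\lambda$;
\item[(b)] $|a(z)-\lambda z|\le\lambda/2$ for some $\lambda>0$.
\end{itemize}
Then $|g|\le B:=C_0^{q+1}M$ on $\Omega$, where $C_0\ge1$ is absolute.
\end{lemma}

\begin{proof}
Let $\beta=\max_{|z|\le1}|b(z)|$. The $j$th orthonormal Legendre polynomial of $[-1/2,1/2]$ is bounded by $C^{j+1}$ on the unit disc. Expanding $b$ in these polynomials gives $\beta^2\le C^{q+1}\int_{-1}^1(1-x^2)b^2$. Substituting $g'-ag$ for one factor $b$, integrating by parts, and using Bernstein's bound $|b'|\le q\beta$ on the disc, we get
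\[
\int_{-1}^1(1-x^2)b^2=-\int_{-1}^1g\,\big[\{(1-x^2)b\}'+(1-x^2)ab\big]
\le C(q+1)(1+|\lambda|)M\beta .
\]
Hence $\beta\le C^{q+1}(1+|\lambda|)M$.

Parametrize each edge of $\Omega$ affinely as $z(t)$, $0\le t\le1$, so that $|z'|=\sqrt2$. In case (a), travel from $-1$ through $\pm i$ to $1$ if $\lambda\le0$, and in the opposite direction otherwise. Then $\re(\lambda z')=-|\lambda|$. In case (b), travel along each edge from its real vertex to its imaginary vertex. Then $\re z(t)^2=1-2t$, so $\re(\lambda zz')=-\lambda$. In both cases
\[
\re\{a(z)z'\}\le-|\lambda|+\sqrt2\,(|\lambda|/2+1)\le2-|\lambda|/4 .
\]
Variation of constants along the edge gives
\[
|g(z(t))|\le e^2\big\{|g(z(0))|+\sqrt2\,\beta\min(1,4/|\lambda|)\big\}
\le e^2|g(z(0))|+C^{q+1}M .
\]
Every boundary point is reached from a real vertex along at most two edges. The maximum modulus principle completes the proof.
\end{proof}

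If $[x-r,x+r]\subset[0,1]$, the function $g(x+rz)$ is bounded by $M$ on $[-1,1]$ and solves the equation with coefficients $ra(x+rz)$ and $rb(x+rz)$. When Lemma~\ref{lem:square} applies to this function, we say that it applies \emph{at $x$ with radius $r$}. It then gives $|g|\le B$ on the disc of radius $r/\sqrt2$ about $x$.

\medskip\noindent\emph{Counting the active points.} If $a\equiv0$, the theorem follows from case (a) with $\lambda=0$, so assume $a\not\equiv0$. Suppose that $a$ has $k_1$ simple real zeros with $a'<0$, $k_2$ distinct multiple real zeros, and $k_3$ distinct pairs of nonreal zeros. These account for at least $k_1+2k_2+2k_3$ of its degree. Between consecutive zeros of the first kind, $a$ changes from negative to positive at a zero of odd multiplicity. That zero is either simple and not yet counted, or has multiplicity at least three. It accounts for one more unit of degree in either case. Thus $p\ge2(k_1+k_2+k_3)-1$, and $|Z(a)|\le\lfloor(p+1)/2\rfloor=m$.

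\medskip\noindent\emph{The radius $d(x)$.} Let $d=d(x)>0$ and $r=d/(8s)$. If $a$ has no zero in $|z-x|<r/2$, then by~\eqref{flat} case (a) applies at $x$ with radius $r/(8s)$.

Otherwise let $z_0$ be such a zero. Every zero in $|z-x|<d$ is real and has $a'>0$. Between two such zeros there would be one with $a'\le0$, so $z_0$ is the only zero in that disc. Write $a(z)=(z-z_0)a_1(z)$. Then $a_1(z_0)>0$, and $a_1$ has no zero within distance $d/2=4sr$ of $z_0$. By~\eqref{flat}, case (b) applies at $z_0$ with radius $r$ and $\lambda=r^2a_1(z_0)$. The resulting disc contains the disc of radius $r/5$ about $x$.

\medskip\noindent\emph{The second radius.} Let $r=\min(x,1-x,\Lambda^{-1/2})/(2s^2)$ be positive. Markov's inequality gives $\|a^{(j)}\|_\infty\le(2p^2)^j\Lambda$ for $j\ge1$. Hence, for $|z|\le1$,
\[
r|a(x+rz)-a(x)|\le r\Lambda(e^{2p^2r}-1)\le4p^2\Lambda r^2\le1 .
\]
So case (a) applies at $x$ with radius $r$. \qed

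\subsection{Proof of Theorem~\ref{thm:upper}}

Put $W=sL\ge2$, $\tau=(4n)^{-3}$ and $k=\lceil\log_2(2+B/\tau)\rceil$. Then $D=s\log W$, $k\le CW$ and $B2^{-k}\le\tau$.

We approximate solutions in two ways. Once the active points are located, the first approximation reduces the number of coordinates that matter from $n$ to $W^C$. It uses a geometric mesh, as in $hp$ finite element methods \citep{melenk}. The second shows that these coordinates depend algebraically, with degree $W^C$, on only $O(s)$ parameters.

\begin{lemma}\label{lem:linear}
The class $\G$ is a union of at most $(2\nu)^m$ subclasses $\G_S$ with the following property. There is a subspace $E_S\subset\R^n$ of dimension at most $W^C$, containing the constant vectors, such that for each $g\in\G_S$ some $e_g\in E_S$ differs from $\theta_g$ by at most $\tau$ in every coordinate.
\end{lemma}

\begin{proof}
Let $\Gamma$ be the set of design points if $n\le\sqrt\Lambda$, and the set of multiples of $\Lambda^{-1/2}$ in $[0,1]$ otherwise. Then $|\Gamma|\le2\nu$. For $S\in\Gamma^m$, let $\G_S$ consist of those $g\in\G$ that admit coefficients for which every active point has a nearest point of $\Gamma$ among the entries of $S$. These classes cover $\G$, since $|Z(a)|\le m$.

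Put $d_S(x)=\dist(x,S\cup\{0,1\})$. We claim that $\rho(x_i)\ge d_S(x_i)/2$ for $g\in\G_S$. For the first choice of $\Gamma$, if $x_j$ is nearest to the active point $z$, then $|x_i-x_j|\le2|x_i-z|$, which gives the claim. For the second, $d\ge d_S-\Lambda^{-1/2}$ gives it when $d_S\ge2\Lambda^{-1/2}$, and the second term in $\rho$ gives it otherwise.

At most $2(m+2)$ design points have $d_S<\Delta$, and we leave these coordinates free. For each $0\le j\le\log_2(1/\Delta)$, the set $\{2^j\Delta\le d_S<2^{j+1}\Delta\}$ is a disjoint union of at most $2(m+2)$ intervals of length at most $2^j\Delta$. Cut each into at most $Cs^2$ intervals of length at most $c_02^j\Delta/(4s^2)$. If such an interval contains a design point, it lies within half the radius that Theorem~\ref{thm:reg} provides at that point. The Taylor polynomial of degree $k$ then approximates $g$ on it to within $B2^{-k}\le\tau$. Take $E_S$ to be the sampled piecewise polynomials of degree $k$ on these intervals, of which there are at most $Cs^3L$, together with the free coordinates.
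\end{proof}

We use the following theorem of \citet{warren}, in the form that allows zero signs \citep{pollack}: $J$ real polynomials of degree at most $d\ge1$ in $v$ variables produce at most $(CdJ)^v$ sign vectors in $\{-1,0,1\}^J$. Applying it to a parametrized function class follows \citet{goldberg}.

\begin{lemma}\label{lem:alg}
One can assign to each $g\in\G$ a function $\tilde g$ with $\|g-\tilde g\|_\infty\le\tau$ in such a way that, for any $J$ pairs $(u_j,v_j)\in[0,1]\times\R$, the vector $(\operatorname{sign}\{\tilde g(u_j)-v_j\})_{j\le J}$ takes at most $(JW)^{Cs}$ values as $g$ ranges over $\G$.
\end{lemma}

\begin{proof}
Fix coefficients $a,b$ for $g$. If $a\equiv0$, put $U=[0,1]$. Otherwise let $\zeta_1,\zeta_2,\dots$ be the complex zeros of $a$ together with $0$ and $1$. There are at most $s$ of these. Put $H=32sk$ and
\[
U=\Big\{x\in[0,1]:a(x)^2\le H^2\sum_j|x-\zeta_j|^{-2}\Big\},
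\]
where $1/0=\infty$. After clearing denominators this is a polynomial inequality of degree at most $4s$. So $U$ is a disjoint union of at most $5s$ closed intervals, some possibly single points.

\emph{Outside $U$.} Let $x\in[0,1]\setminus U$ and $r=\min_j|x-\zeta_j|/(4s)$, so that $r|a(x)|>8k$. By~\eqref{flat} and Lemma~\ref{lem:square}(a), we have $|a|\ge|a(x)|/2$ and $|g|\le B$ on the disc of radius $r/2$ about $x$. With $\mathcal Tf=f'/a$, the equation reads $g=\mathcal Tg-b/a$. Hence
\[
g=-\sum_{j<k}\mathcal T^j(b/a)+\mathcal T^kg .
\]
Apply Cauchy's estimate $k$ times, shrinking the radius by $r/(2k)$ each time. This gives
\[
|\mathcal T^kg(x)|\le B\Big(\frac{4k}{r|a(x)|}\Big)^k\le\tau .
\]
Define $\tilde g(x)=-\sum_{j<k}\mathcal T^j(b/a)(x)$. Here $\mathcal T^j(b/a)=P_j/a^{2j+1}$, where $P_0=b$ and $P_{j+1}=aP_j'-(2j+1)a'P_j$. For fixed $x$ and $v$, the number $a(x)^{2k}\{\tilde g(x)-v\}$ is therefore a polynomial of degree at most $2k$ in the $s$ coefficients of $a$ and $b$. It has the same sign as $\tilde g(x)-v$.

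\emph{Inside $U$.} We first show that $\int_U|a|\le W^C$, assuming $a\not\equiv0$. Every $x\in U$ satisfies $|a(x)||x-\zeta_j|\le\sqrt s\,H$ for some $j$. For fixed $j$, this inequality defines at most $2s$ intervals in $[0,1]$. Let $I$ be one of positive length and put $A=\max_I|a|$. By Markov's inequality, $|a|\ge A/2$ on a subinterval of length $|I|/(4s^2)$. That subinterval contains a point at distance at least $|I|/(8s^2)$ from $\zeta_j$. Thus $A|I|\le16s^{5/2}H$, and summing gives $\int_U|a|\le32s^{9/2}H\le W^C$.

On a component of $U$ with left endpoint $t$, form the Picard iterates
\[
g_0(x)=g(t),\qquad g_{j+1}(x)=g(t)+\int_t^x(ag_j+b).
\]
By induction, $|g(x)-g_j(x)|\le2M(\int_t^x|a|)^j/j!$. This is at most $\tau$ for some $j=k'\le W^C$ that does not depend on $g$. Define $\tilde g=g_{k'}$ on the component. Each iteration raises the total degree in $x$, $t$, $g(t)$ and the coefficients of $a,b$ by at most $s$. For fixed $x$, the value $\tilde g(x)$ is thus a polynomial of degree at most $W^C$ in the remaining variables.

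\emph{Counting.} The number of components of $U$, and the positions of their endpoints relative to $u_1,\dots,u_J$, can be specified in at most $(2J+2)^{10s}$ ways. Given this information, the $J$ signs are those of $J$ fixed polynomials of degree at most $W^C$ in at most $11s$ variables: the coefficients of $a$ and $b$, and the pair $(t,g(t))$ for each component. Warren's theorem completes the proof.
\end{proof}

Let $\Ball(v,r)$ denote a closed Euclidean ball, and let $\varepsilon$ be standard normal in $\R^n$. We say that a compact set $A\subset\R^n$ has \emph{local dimension at most} $d\ge1$ if
\[
\E\sup_{\theta\in A\cap\Ball(v,r)}\langle\varepsilon,\theta-v\rangle\le r\sqrt d
\]
for all $v\in\R^n$ and $r\ge1$ for which the intersection is nonempty.

\begin{lemma}\label{lem:dim}
The closure $\Theta_S$ of $\{\theta_g:g\in\G_S\}$ has local dimension at most $CD$.
\end{lemma}

\begin{proof}
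Let $N=\dim E_S\le\min(n,W^C)$, and let $\kappa_i$ be the norm of the functional $e\mapsto e_i$ on $E_S$. Then $\sum_i\kappa_i^2=N$. Also $\kappa_i\ge n^{-1/2}$, because $E_S$ contains the constants. Among the functionals $e\mapsto e_i/\kappa_i$, choose $N$, indexed by $\mathcal I$, whose determinant has the largest modulus. By Cramer's rule, each of the others is a combination of these with coefficients in $[-1,1]$. Therefore
\begin{equation}\label{norming}
\max_{i\in\mathcal I}\frac{|e_i|}{\kappa_i}\le\|e\|\le N^{3/2}\max_{i\in\mathcal I}\frac{|e_i|}{\kappa_i}\qquad(e\in E_S).
\end{equation}

Let $n^{-1/2}\le u\le r$. Consider the functions $g\in\G_S$ with $\theta_g\in\Ball(v,2r)$, and fix one of them, $g_*$. The value $\tilde g(x_i)$ is within $2\tau$ of the $i$th coordinate of $e_g$. So~\eqref{norming} gives
\[
|\tilde g(x_i)-\tilde g_*(x_i)|/\kappa_i\le4r+6\sqrt n\,\tau\le5r\qquad(i\in\mathcal I).
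\]
For each $i\in\mathcal I$, compare $\tilde g(x_i)$ with a grid of thresholds that spans this range and has spacing $\kappa_iu/(2N^{3/2})$. There are $J\le CN^{5/2}r/u$ comparisons in all. By Lemma~\ref{lem:alg}, they have at most $(Wr/u)^{Cs}$ joint outcomes. If $g$ and $f$ have the same outcome, then~\eqref{norming} gives
\[
\|\theta_g-\theta_f\|\le N^{3/2}\Big(\frac{u}{2N^{3/2}}+4\sqrt n\,\tau\Big)+2\sqrt n\,\tau\le\frac u2+6n^2\tau\le u .
\]
Thus $\Theta_S\cap\Ball(v,r)$ is covered by $(Wr/u)^{Cs}$ closed balls of radius $u$. For $r\ge1$, Dudley's bound truncated at $u=n^{-1/2}$ shows that the expected supremum is at most
\[
C+C\int_{n^{-1/2}}^r\sqrt{s\log(Wr/u)}\,du\le Cr\sqrt D .\qedhere
\]
\end{proof}

The last lemma combines the pieces without losing the constant $2$. Part (c) integrates the identity of \citet{guo}, a standard device in information theory; see, for example, \citet{romanov}.

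\begin{lemma}\label{lem:union}
Let $A$ be a union of compact sets $A_1,\dots,A_N$ of local dimension at most $d$, and let $0<\delta\le1/2$. For a suitable $C_\delta$, put $F=(2+\delta)\log N+C_\delta d$.
\begin{itemize}
\item[(a)] For $v\in\R^n$ and $t\ge1/2$, \ $\E\sup_{\theta\in A}\{2t\langle\varepsilon,\theta-v\rangle-\|\theta-v\|^2\}\le t^2F$.
\item[(b)] If $\theta\in A$, $t\ge1$, and $\hat\theta$ is a point of $A$ nearest to $\theta+t\varepsilon$, then $\E\|\hat\theta-\theta\|^2\le4t^2F$.
\item[(c)] The minimax squared error for estimating $\theta\in A$ from $\theta+\varepsilon$ is at most $2(1-\delta)^{-1}\log N+Cd\log(1/\delta)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $0<\eta<1/4$, $r_j=2t(1+\eta)^j$ for $j\ge0$, and $\gamma=\sqrt{2\log N}+\sqrt d$. Let $G_j$ be the supremum of $\langle\varepsilon,\theta-v\rangle_+/r_j$ over $A\cap\Ball(v,r_j)$, taken as zero if this set is empty. Gaussian concentration and a union bound give $\mathrm P(G_j>\gamma+z)\le e^{-z^2/2}$ for $z\ge0$. Hence $X=\sup_j\{G_j-\gamma-\eta(1+\eta)^j\}_+$ satisfies
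\[
\E X^2\le\sum_{j\ge0}2\exp\{-\eta^2(1+\eta)^{2j}/2\}\le C_\eta .
\]
If $r_{j-1}<\|\theta-v\|\le r_j$, the expression in (a) is at most
\[
2tr_j(\gamma+X)+\eta r_j^2-(1-2\eta)r_j^2\le t^2(\gamma+X)^2/(1-3\eta).
\]
If $\|\theta-v\|\le r_0$, it is at most $4t^2(\gamma+X+1)\le t^2\{(\gamma+X)^2+8\}$. Finally,
\[
(\gamma+X)^2\le2(1+\eta)\log N+(1+1/\eta)(\sqrt d+X)^2 .
\]
Taking $\eta$ small in terms of $\delta$ proves (a).

(b) With $u=\hat\theta-\theta$ we have $\|u\|^2\le2t\langle\varepsilon,u\rangle$, so $\|u\|^2\le4t\langle\varepsilon,u\rangle-\|u\|^2$. Apply (a) with $v=\theta$ and with $2t$ in place of $t$.

(c) By the minimax theorem, it suffices to bound the Bayes risk of an arbitrary prior on $A$. Let $\theta$ have this law, let $l$ be the least index with $\theta\in A_l$, and put $Y_t=\sqrt t\,\theta+\varepsilon$. Define
\[
\mathcal E(t)=\E\|\theta-\E(\theta\mid Y_t)\|^2,\qquad
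\mathcal E_0(t)=\E\|\theta-\E(\theta\mid Y_t,l)\|^2 .
\]
The identity of \citet{guo} states that, for any square-integrable $\theta$, the mutual information $I(\theta;Y_1)$ equals $\frac12\int_0^1\mathcal E(t)\,dt$. Applying it also conditionally on $l$, and using the chain rule, gives
\[
\int_0^1\{\mathcal E(t)-\mathcal E_0(t)\}\,dt=2I(l;Y_1)\le2\log N .
\]
The integrand is nonnegative, and $\mathcal E$ is nonincreasing. Part (b), applied to the single set $A_l$ at noise level $t^{-1/2}$, gives $\mathcal E_0(t)\le Cd/t$ for $t\le1$. Restricting the integral to $[\delta,1]$ yields
\[
(1-\delta)\mathcal E(1)\le2\log N+Cd\log(1/\delta).\qedhere
\]
\end{proof}

Theorem~\ref{thm:upper} follows from parts (b) and (c) with $A=\Theta=\bigcup_S\Theta_S$, $N\le(2\nu)^m$ and $d=CD$, because $m\log2\le D$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Put $V=2m\log\nu$. Assumptions (I)--(III) give $L=O(\log n)$ and $D=o(V)$. Since $s>p$, they also give $\nu\to\infty$ and $s\log n=\nu^{o(1)}$. By Theorem~\ref{thm:upper},
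\[
nR^*\le\{1+o(1)\}V,\qquad nR(\hat g_{\mathrm{LS}})\le\{4+o(1)\}V .
\]
For the lower bounds we embed in $\G$ a spike prior of the kind used for sparse normal means \citep{donoho}.

\begin{lemma}\label{lem:spike}
Fix $0<\eta<1$, let $K\to\infty$, and let $m\ge1$ vary arbitrarily. Let $e_{jk}$, for $j\le m$ and $k\le K$, be orthonormal vectors. Put $\mu^2=2(1-\eta)\log K$ and $\vartheta=\mu\sum_je_{jk_j}$, where $k_1,\dots,k_m$ are independent and uniform on $\{1,\dots,K\}$. Let $\theta$ be a function of $(k_j)$ with $\max\|\theta-\vartheta\|\to0$, and let $y=\theta+\varepsilon$. Then, uniformly over estimators with $A^2=\E\|\hat\theta\|^2<\infty$,
\[
\E\langle\theta,\hat\theta\rangle=o(m\mu^2+A^2),\qquad
\E\|\hat\theta-\theta\|^2=\{1+o(1)\}(m\mu^2+A^2).
\]
\end{lemma}

\begin{proof}
Suppose first that $y=\vartheta+\varepsilon$, and let $\bar\vartheta$ be the posterior mean. The posterior probabilities $\pi_{jk}$ of $k_j=k$ are proportional to $\exp(\mu\langle y,e_{jk}\rangle)$. We have $\langle y,e_{1k_1}\rangle=\mu+O_p(1)$, whereas the largest of the other $K-1$ coordinates is $\{1+o_p(1)\}\sqrt{2\log K}$. So $\pi_{1k_1}\to0$ in probability, and
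\[
\E\|\bar\vartheta\|^2=\E\langle\vartheta,\bar\vartheta\rangle=m\mu^2\,\E\pi_{1k_1}=o(m\mu^2).
\]
Thus $\E\langle\vartheta,\phi(\vartheta+\varepsilon)\rangle=o(\mu\sqrt m)$, uniformly over maps $\phi$ into the unit ball.

Given $(k_j)$, the laws of $\theta+\varepsilon$ and $\vartheta+\varepsilon$ are at total variation distance $o(1)$. So the same estimate holds with $\theta$ in place of $\vartheta$. For $y=\theta+\varepsilon$, this says that $\E\|\E(\theta\mid y)\|=o(\mu\sqrt m)$. Since $\|\theta\|=\mu\sqrt m+o(1)$, it follows that $\E\|\E(\theta\mid y)\|^2=o(m\mu^2)$. The Cauchy--Schwarz inequality gives the first claim, and expanding the square gives the second.
\end{proof}

\noindent\emph{Construction of the prior.} Fix $0<\eta<1/24$ and put
\[
h=\nu^{-1+\eta},\qquad w=\nu^{-1+2\eta},\qquad \omega=\nu^{-3\eta},\qquad
K=\lfloor\omega/w\rfloor=\lfloor\nu^{1-5\eta}\rfloor .
\]
With $\mu$ as in Lemma~\ref{lem:spike}, we have $(1-6\eta)V\le m\mu^2\le V$ for large $n$.

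Let $t_1,\dots,t_m$ be the zeros of the shifted Chebyshev polynomial $T(x)=\cos\{m\arccos(2x-1)\}$. They are at distance at least $c/m^2$ from one another and from $0$ and $1$. On $[0,1]$ we have $|T|\le1$, so $|T'|\le2m^2$ and $|T''|\le4m^4$. The inequality $|\sin u|\ge2|u|/\pi$ for $|u|\le\pi/2$ gives $|T(x)|\ge\min_j|x-t_j|$. In particular, $\gamma_j=|T'(t_j)|$ lies in $[1,2m^2]$.

In each $[t_j-\omega,t_j+\omega]$ choose $K$ disjoint open intervals $I_{jk}$ of length $2w$, with centres $z_{jk}$. For large $n$, all $mK$ intervals are disjoint and lie in $[0,1]$. Let $\psi_{jk}$ be the vector of values at the design points of
\[
\exp\{-\gamma_j^2(x-z_{jk})^2/h^2\}\,\mathbf 1\{x\in I_{jk}\}.
\]
This function is at least $1/e$ on an interval of length at least $h/m^2\ge n^{-1+\eta/2}$. By (II), $n^{\eta/8}\le\|\psi_{jk}\|\le\sqrt n$ for large $n$. The vectors $e_{jk}=\psi_{jk}/\|\psi_{jk}\|$ are orthonormal, and the heights $\alpha_{jk}=\mu/\|\psi_{jk}\|$ lie in $[n^{-1/2},\min(1,M)]$.

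Given $(k_j)$, write $z_j=z_{jk_j}$. Let $P$ have zeros $z_1,\dots,z_m$ and the same leading coefficient as $T$. If $t_j$ is the node nearest to $x\in[0,1]$, comparing the other $m-1$ factors gives
\[
P(x)=(x-z_j)\,\frac{T(x)}{x-t_j}\,\{1+O(m^3\omega)\}.
\]
For large $n$, it follows that $\|P\|_\infty\le4m^2$, that $|P|\ge w/2$ on $[0,1]\setminus\bigcup_jI_{jk_j}$, and that
\[
P(x)^2=\gamma_j^2(x-z_j)^2\{1+O(m^4\omega)\}\qquad(x\in I_{jk_j}).
\]

Let $Q$ be the Hermite--Fej\'er polynomial, of degree at most $2m-1$, with $Q(t_j)=\log\alpha_{jk_j}$ and $Q'(t_j)=0$. For Chebyshev nodes, every value of $Q$ on $[0,1]$ is a convex combination of the interpolated values \citep[Chapter 1]{rivlin}. So $-\log n\le Q\le\log\min(1,M)$ there, and $\|Q'\|_\infty\le Cm^2\log n$. Set
\[
g=\exp(Q-P^2/h^2),\qquad a=Q'-2PP'/h^2,\qquad b=0 .
\]
Then $g'=ag$, $0<g\le M$, $\deg a\le2m-1\le p$ and $\|a\|_\infty\le\nu^{2-2\eta+o(1)}\le\Lambda$. Hence $g\in\G$.

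On $I_{jk_j}$, the function $\log g$ differs from $\log\alpha_{jk_j}-\gamma_j^2(x-z_j)^2/h^2$ by at most
\[
Cm^2\omega\log n+Cm^8\omega w^2/h^2\le\nu^{-\eta+o(1)} .
\]
Outside these intervals, $g\le\exp(-\nu^{2\eta}/4)$. Therefore, uniformly in $(k_j)$,
\[
\Big\|\theta_g-\mu\sum_je_{jk_j}\Big\|\le\mu\sqrt m\,\nu^{-\eta+o(1)}+\sqrt n\exp(-\nu^{2\eta}/4)\longrightarrow0 .
\]
Lemma~\ref{lem:spike} gives $nR^*\ge\{1-6\eta-o(1)\}V$. Since $\eta$ is arbitrary, $nR^*\sim V$.

\medskip\noindent\emph{Lower bound for least squares.} Keep this prior. Let $\hat\theta$ be the least squares fit and put $A^2=\E\|\hat\theta\|^2$. Taking expectations in $\|y-\hat\theta\|^2\le\|y-\theta\|^2$ gives
\[
\E\|\theta\|^2\le2\E\langle\theta,\hat\theta\rangle+2\E\langle\varepsilon,\hat\theta\rangle-A^2 .
\]
The first term on the right is $o(V+A^2)$ by Lemma~\ref{lem:spike}. Put $t=1-\sqrt{6\eta}\ge1/2$. Lemma~\ref{lem:union}(a), with $v=0$ and $\delta$ arbitrarily small, bounds the second term by $\{t+o(1)\}V+A^2/t$. Hence
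\[
\{1/t-1+o(1)\}A^2\ge\{1-6\eta-t-o(1)\}V,
\]
which gives $A^2\ge\{t^2-o(1)\}V$. By Lemma~\ref{lem:spike} again, $nR(\hat g_{\mathrm{LS}})\ge\{1-6\eta+t^2-o(1)\}V$. Letting $\eta\to0$ gives the factor $2$. \qed

\subsection{Proof of Theorem~\ref{thm:const}}

Put $\ell=\log\min(n,\Lambda)$. In this subsection, constants may depend on $q$.

\medskip\noindent\emph{Lower bound.} Let $K=\lfloor\ell/(6\log\ell)\rfloor$ and $\lambda_k=\ell^{3k}$ for $1\le k\le K$. Then $\lambda_k\le\min(n,\Lambda)^{1/2}$ and $\log K\sim\log\ell$. The vector $v_k=(e^{-\lambda_kx_i})_i$ has squared norm of order $n/\lambda_k\ge\sqrt n$. All but a fraction $O(1/\ell)$ of this comes from design points in $[1/(\ell\lambda_k),\ell/\lambda_k]$, and these intervals are disjoint. So the vectors $v_k/\|v_k\|$ are within $O(\ell^{-1/2})$ of orthonormal vectors.

Let $\mu^2=2(1-\eta)\log K$. Then $\mu\ell^{-1/2}\to0$, and for large $n$ the functions $\mu e^{-\lambda_kx}/\|v_k\|$ belong to $\G$. Lemma~\ref{lem:spike}, with a single spike, gives $nR^*\ge\{2(1-\eta)-o(1)\}\log\ell$ for every $\eta\in(0,1)$.

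\medskip\noindent\emph{Upper bound.} We split $\{\theta_g:g\in\G\}$ into $O(\ell)$ pieces. For each piece we find a subspace $E$ of bounded dimension such that
\begin{equation}\label{secant}
\dist(u,E)\le\|u\|/2\quad\text{for every difference $u$ of two points of the piece.}
\end{equation}
This property passes to closures. It implies that projection onto $E$ shrinks distances within the piece by a factor of at most two. By the Sudakov--Fernique inequality, the closure of the piece then has local dimension at most $4\dim E$. Lemma~\ref{lem:union}(c) gives $nR^*\le\{2+o(1)\}\log\ell$, as required.

Every $g\in\G$ is the sum of a polynomial of degree at most $q+1$ and a multiple of $e^{\lambda x}$, where $a\equiv\lambda$. Let $\lambda_0>2$ be a constant, to be chosen below.

\emph{The piece $|\lambda|\le\lambda_0$.} A difference $f$ of two functions in this piece solves $\partial^{q+2}(\partial-\lambda)(\partial-\lambda')f=0$, where $\partial=d/dx$. Solutions depend continuously in $C^1[0,1]$ on $\lambda$, $\lambda'$ and the initial data. Normalizing the initial data and using compactness gives $\|f'\|_\infty\le C_{\lambda_0}\|f\|_\infty$. Hence $|f|\ge\|f\|_\infty/2$ on an interval of fixed length, and $\|f\|_\infty\le C_{\lambda_0}n^{-1/2}\|\theta_f\|$ for large $n$. Step functions on a sufficiently fine fixed partition therefore satisfy~\eqref{secant}. The same argument shows that, for large $n$,
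\begin{equation}\label{poly}
\|P\|_\infty\le Cn^{-1/2}\|\theta_P\|\qquad(\deg P\le q+1),
\end{equation}
where $C$ does not depend on $\lambda_0$.

\emph{The pieces with $|\lambda|>\lambda_0$.} By reflection it suffices to treat $\lambda<-\lambda_0$. Index the coordinates by $0\le i<n$ and put $\xi=e^{\lambda/(n-1)}$. For $w=1,2,4,\dots$, form the piece on which $1/(2w)\le1-\xi\le1/w$. For large $n$ we have $\lambda_0/(2n)\le1-\xi\le\min\{1,\Lambda/(n-1)\}$. So only $O(\ell)$ pieces are nonempty, and these have $w\le2n/\lambda_0$.

A difference of two points of such a piece, with parameters $\xi$ and $\xi'$, has the form $u=\theta_P+v$. Here $\deg P\le q+1$ and
\[
v_i=\alpha\xi^i+\beta\phi_i,\qquad \phi_i=\frac1w\sum_{j=0}^{i-1}\xi^j(\xi')^{i-1-j},
\]
because $(\xi')^i=\xi^i+w(\xi'-\xi)\phi_i$. Put $A=|\alpha|+|\beta|$. From $\phi_i\le(i/w)e^{-(i-1)/(2w)}$ and $\phi_{i+1}=\xi'\phi_i+\xi^i/w$ we get
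\begin{equation}\label{layer}
|v_i|+w|v_{i+1}-v_i|\le CAe^{-i/(4w)} .
\end{equation}
Since $v_0=\alpha$ and $\phi_w\ge1/e$, we have $\max(|v_0|,|v_w|)\ge cA$. Together with the increment bound in~\eqref{layer}, this gives $\|v\|\ge cA\sqrt w$. By~\eqref{poly} and~\eqref{layer},
\[
|\langle v,\theta_P\rangle|\le CAw\,n^{-1/2}\|\theta_P\|\le C\lambda_0^{-1/2}\|v\|\,\|\theta_P\| .
\]
Fix $\lambda_0$ so large that $C\lambda_0^{-1/2}\le1/2$. Then $\|v\|\le2\|u\|$.

For $0<\eta<1$, cover the indices $i\le w/\eta$ by at most $\eta^{-2}+2$ consecutive blocks of $\lceil\eta w\rceil$ indices, truncated at $n-1$. Let $E$ be spanned by the indicators of these blocks and by the sampled polynomials of degree at most $q+1$. By~\eqref{layer},
\[
\dist(u,E)\le C\{\eta+e^{-1/(4\eta)}\}A\sqrt w\le C\eta\|u\| .
\]
A sufficiently small fixed $\eta$ gives~\eqref{secant}. \qed

\end{document}
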